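\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{defin}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{theo}{Theorem}
\newtheorem*{switching}{Switching Lemma}
\newcommand{\E}{\mathbb{E}}

\title{Perpetual Discovery: Unawareness, Depth, and Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Equilibrium under unawareness has been justified as a state that is reached after discoveries have stopped. We show that play can be stable although they never stop. Myopic players repeatedly play a game with $d$ stages, observed moves, no chance moves, and arbitrary bounded measurable payoffs. New actions are discovered publicly and come from finitely many i.i.d.\ sources. Which source is consulted may depend on play in any way. With perfect information, the backward induction path almost surely changes at most $(\log t)^{d+o(1)}$ times in the first $t$ periods. With one source, the expected number of changes is $O((\log t)^d)$. The exponent is exact: for every $d$ there is a constant-sum game in which every sequence of self-confirming outcomes changes $\Omega((\log t)^d)$ times. With simultaneous moves, one can select subgame perfect $\varepsilon$-equilibria whose outcome changes a polylogarithmic number of times in expectation. If discoveries are private, or if players have private information, the worst-case number of changes is linear in the horizon.
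\end{abstract}

\section{Introduction}

Does equilibrium make sense if players never stop discovering actions? How long can a convention last when the game is different in every period? Which features of a strategic situation determine the answer?

Schipper (2017, 2021) observed that a game with unawareness may be self-destroying, because playing it changes how the players conceive of it. He proposed to follow the resulting discovery process until it reaches a self-confirming game, in which play reveals nothing new, and to look for equilibrium there. His process ends because awareness only grows and the lattice of conceptions is finite. In many situations in which unawareness matters, however, the supply of new products, contract clauses, and loopholes is never exhausted. Then no self-confirming game is reached, and this justification of equilibrium does not apply.

We give a justification that does not need discoveries to end. We let the lattice be infinite. After each play, all players may become aware of a new idea. One idea can add actions at every node of the tree, and each added action can lead to a new subtree with arbitrary payoffs. Ideas come from finitely many sources, each of which produces independent draws from a fixed distribution. Play may determine which source is consulted. The game has $d$ stages, past moves are observed, and there are no chance moves. We assume no continuity, compactness, or diminishing returns, and the game with all ideas need not have an equilibrium.

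For games with perfect information, we show that the backward induction path is almost surely revised at most $(\log t)^{d+o(1)}$ times in $t$ periods (Theorem~\ref{upper}). In the absence of relevant ties, this is the path of every rationalizable discovery process. So at most dates the prevailing outcome will outlive a number of further discoveries that is, up to logarithmic factors, as large as the number made so far. The exponent $d$ cannot be lowered, even if we are free to select any self-confirming outcome in each period (Theorem~\ref{lower}). In the worst case, then, each additional move costs one factor of $\log t$. With simultaneous moves, exact equilibrium may have to be revised in every period, but there is always a selection of subgame perfect $\varepsilon$-equilibria with polylogarithmically many revisions in expectation (Theorem~\ref{simul}).

These conclusions depend on things being public. If one player makes the discoveries privately, three moves suffice for a number of revisions linear in the horizon (Proposition~\ref{private}). Private information can have the same effect under common awareness (Proposition~\ref{types}). Like Schipper, we take players to be myopic and do not model how they coordinate on an equilibrium of a given game.

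Our trees follow Heifetz, Meier, and Schipper (2013), and our equilibrium notion follows Fudenberg and Levine (1993) and Schipper (2017). The discovery processes of Schipper (2017, 2021) and Tada (2022) are finite. Arieli and Babichenko (2015) study trees with independent random payoffs, and Schwarz et al.\ (2026) study a fixed game with randomly available actions. Here payoffs are arbitrary and the tree grows. For one-stage games, the smooth equilibria of Daskalakis et al.\ (2024) express a related idea, namely that an approximate equilibrium can withstand most actions drawn from a reference distribution.

Our method comes from circuit complexity. By H{\aa}stad's (1986) switching lemma, Boolean circuits of bounded depth have low average sensitivity (Linial, Mansour, and Nisan, 1993, Boppana, 1997). Shelah (1996) and Boppana and Spencer (1997) used such bounds to show that one more vertex hardly changes the probability of a first-order property of a random ordered graph. That reasoning extends readily to the identity of the winner in a win--lose game with one source. We treat the whole path of play in general-sum games, mixed equilibria, and discoveries directed by play. The matching lower bound uses alternating trees with sharp thresholds, an idea due to Valiant (1984) and, at bounded depth, to O'Donnell and Wimmer (2007) and Amano (2009). Proofs are in the Appendix.

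\section{Simple Example}

Consider first a single decision maker who discovers one action per period, drawn from a fixed distribution. The $k$-th action beats all earlier ones with probability at most $1/k$. She therefore revises her choice about $\log t$ times at most.

Now let a principal choose a contract and an agent respond. A new response beats the agent's earlier responses to a given contract with probability about $1/t$. But there may be $t$ contracts, so some best reply may change in almost every period. The principal chooses in view of all these best replies, and the argument for a single decision maker no longer applies.

Indeed, she may revise more often than $\log t$ times. Suppose that contracts come in classes, that lower classes are more profitable, and that each contract has its own loophole, which ruins it once discovered. Class $j$ has $w_j$ contracts, and each of their loopholes is found with probability $\lambda_j$ per period. The class is used up around date $(\log w_j)/\lambda_j$, with a relative error of order $1/\log w_j$. If $w_j$ is a small power of this date, then on the order of $\log t$ classes can be used up, one after another, between dates $t$ and $2t$. This suggests $(\log t)^2$ revisions in total. Our results make the calculation rigorous and show that, with one source, no game with two moves has a higher order of growth.

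\section{Games with Unawareness}

There are players $i=1,\dots,n$, a Borel set $\Omega\subseteq\mathbb{R}$ of \emph{ideas}, and a nonempty finite set $X_0\subseteq\Omega$ of initially known ideas. The order on $\Omega$ serves only to break ties. The game has $d$ stages, and we call $d$ its \emph{depth}. After a history $h$ of fewer than $d$ stages, each player $i$ chooses from a set $A_i(h)\subseteq\Omega$ with $A_i(h)\cap X_0\neq\emptyset$. Choices are simultaneous and are then observed by all. A terminal history $z$ yields payoffs $u_i(z)\in[0,1]$. All objects are Borel measurable.

A player with a singleton $A_i(h)$ is inactive at $h$, so shorter paths can be padded to length $d$. The game has \emph{perfect information} if at most one player is active at each history. It has \emph{no relevant ties} if, in addition, the player active at $h$ is never indifferent between terminal histories that follow different actions at $h$.

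For finite $X\supseteq X_0$, let $T(X)$ be the tree of histories that use only ideas in $X$. These finite trees are the possible conceptions of the situation. They grow with $X$ and have no terminal nodes other than those of the full tree. We write $\Gamma(X)$ for the game in which all players are commonly aware of $T(X)$. An \emph{outcome} is a finitely supported distribution over terminal histories.

\subsection{Self-Confirming Equilibrium}

Since terminal histories are observed, we can state self-confirming equilibrium in terms of outcomes.

\begin{defin}
Let player $i$ be aware of $T(X^i)$. An outcome $o$ is self-confirming if every player $i$ has a mixed strategy $\sigma_i$ in $T(X^i)$ and a belief $\mu_i$ over her opponents' strategy profiles in $T(X^i)$ such that $\sigma_i$ is a best reply to $\mu_i$ and $(\sigma_i,\mu_i)$ induces $o$.
\end{defin}

In particular, nobody sees an action played of which she was unaware. Every Nash equilibrium outcome of $\Gamma(X)$ is self-confirming when $X^i=X$ for all $i$.

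A game is \emph{constant-sum} if $n=2$ and $u_1+u_2=1$. In that case let $v(X)$ be the value of $\Gamma(X)$ to player 1.

\begin{prop}\label{value}
In a constant-sum game, suppose that $X_0\subseteq X^i\subseteq X$ and $X\cap A_i(h)\subseteq X^i$ for all $i$ and $h$. Then every self-confirming outcome gives player 1 the payoff $v(X)$.
\end{prop}

The hypothesis says that each player is aware of her own actions in $T(X)$. She may be unaware of her opponent's.

\section{Discovery Processes}

\begin{defin}
A discovery process with $r$ sources consists of distributions $\nu_1,\dots,\nu_r$ on $\Omega$, independent ideas $\omega_{c,1},\omega_{c,2},\dots$ with law $\nu_c$ for $c=1,\dots,r$, and arbitrary random variables $c_1,c_2,\dots\in\{0,1,\dots,r\}$. If $c_k=0$, then $X_k=X_{k-1}$. Otherwise $X_k$ is $X_{k-1}$ together with the first unused draw from source $c_k$. At date $k=0,1,\dots$ the game $\Gamma(X_k)$ is played.
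\end{defin}

In Schipper's terms, the terminal information sets at date $k-1$ lie in $T(X_k)$, and $\Gamma(X_k)$ is the discovered version. The leading case is that $c_k$ depends on the path just played. We impose no restriction on $c_k$, so it could even be chosen by someone who knows all future draws. If every period brings a new action, then every game along the process is self-destroying.

\begin{defin}
Given outcomes $o_0,o_1,\dots$, date $k$ is a revision if $o_k\neq o_{k-1}$. We write $N(t)$ for the number of revisions among the dates $1,\dots,t$.
\end{defin}

Some limit on the number of sources is needed. If playing action $k$ opens a new source that yields a better action $k+1$, then $N(t)=t$.

The next definition isolates the property of a solution concept that makes it stable. It describes a solution found by a bounded number of rounds of picking the first candidate that passes a short test.

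\begin{defin}
Let $V$ be finite. A function $g$ on $\{0,1\}^V$ is a priority rule of width $b$ over a family $G$ of functions if there is a finite ordered list of conditions such that
\begin{itemize}
\item[(i)] each condition is a conjunction of at most $b$ equations $g'(x)=y$, with $g'\in G$ and $y$ a constant;
\item[(ii)] $g(x)$ is determined by which condition, if any, is the first to hold at $x$.
\end{itemize}
A $(D,b,S)$-scheme consists of at most $S$ functions arranged in layers $1,\dots,D$, each a priority rule of width $b$ over the coordinates $x_v$ and the functions in lower layers.

A Borel rule $f$ that assigns outcomes to finite sets $X\supseteq X_0$ has complexity $(D,b,S)$ on $m$ ideas if, for every list $(\omega_v)_{v\in V}$ of at most $m$ ideas, the function
\[
x\longmapsto f\bigl(X_0\cup\{\omega_v:x_v=1\}\bigr)
\]
lies in the last layer of a $(D,b,S)$-scheme.
\end{defin}

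Here $D$, $b$, and $S$ are positive integers. Ideas may be repeated in the list. Neither the number of conditions nor the number of values of a function is restricted.

\begin{prop}\label{key}
For all positive integers $D,r,q$ there is a constant $C$ with the following property. Let $t\geq2$, and let $f$ have complexity $(D,b,S)$ on $10rt$ ideas. Then, in every discovery process with $r$ sources, the outcomes $o_k=f(X_k)$ satisfy
\[
\E N(t)\leq C\Bigl(b^D\,\bigl(\log (St)\bigr)^{D-1}\log t\Bigr)^{1+(r-1)/q}.
\]
\end{prop}

The proof divides the possible states of awareness into small cells. Within a cell, many ideas are discovered, but typically only a bounded number of them can affect $f$, whatever the order in which they arrive. This is why it matters so little how play directs discovery.

\section{Rationalizable Discoveries}

Consider a game with perfect information. Let each player rank terminal histories by her payoff, breaking ties lexicographically, and let $z(X)$ be the resulting backward induction path of $\Gamma(X)$. It is a self-confirming outcome. In a finite game with perfect information and no relevant ties, every profile of extensive-form rationalizable strategies induces the backward induction path (Reny, 1992, Battigalli, 1997). Without relevant ties, therefore, $z(X_k)$ is played at date $k$ whenever players use rationalizable strategies in each $\Gamma(X_k)$, and no equilibrium selection is involved.

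\begin{theo}\label{upper}
Consider any game of depth $d$ with perfect information, any discovery process with $r$ sources, and the outcomes $o_k=z(X_k)$. For every $\eta>0$ there is a constant $C$, depending only on $d$, $r$, and $\eta$, such that
\[
\E N(t)\leq C(\log t)^{d+\eta}\qquad\text{for all }t\geq\max\{2,|X_0|\}.
\]
If $r=1$, this holds with $\eta=0$. Moreover, for every $r$ and every $\eta>0$, almost surely $N(t)\leq(\log t)^{d+\eta}$ for all large $t$.
\end{theo}

It follows that, almost surely, at all but a vanishing fraction of the first $t$ dates the current path is repeated in each of the next $t/(\log t)^{d+2\eta}$ periods. A player who expects yesterday's path is thus almost always right, even if her conception of the game is replaced every day.

In constant-sum games the theorem also bounds the number of changes of $v(X_k)$. By Proposition~\ref{value}, it then bounds the number of changes of self-confirming payoffs under asymmetric awareness, provided that each player is aware of her own actions.

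One might hope that a weaker solution concept leaves room for more inertia. In the worst case it does not.

\begin{theo}\label{lower}
For every $d\geq1$ there are a constant-sum game of depth $d$ with perfect information and no relevant ties, a single source consulted in every period, and a constant $c>0$ with the following property. Almost surely, for all large $t$, the value $v(X_k)$ changes at least $c(\log t)^d$ times up to date $t$. Hence every sequence of self-confirming outcomes of the games $\Gamma(X_k)$ has
\[
N(t)\geq c(\log t)^d .
\]
For $d\geq2$, the same holds in a constant-sum game of depth $d+2$ with perfect information and payoffs in $\{0,1\}$.
\end{theo}

By the last sentence, the exponent grows with the depth even if we count only revisions that turn the winner into the loser. We do not know whether $\eta$ can be dropped from Theorem~\ref{upper} when $r\geq2$.

Theorem~\ref{upper} fails if one player is ahead of the other. The kind of surprise that occurs once in Schipper's (2017) first example can then recur at a constant rate.

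\begin{prop}\label{private}
Suppose that only player 1 sees the draws, that player 2 becomes aware of an idea when it is played, and that player 1 knows what player 2 is aware of. For every $t\geq3$ there are a constant-sum game of depth 3 with perfect information and $|X_0|=t$, and a single source, such that extensive-form rationalizable play has $\E N(t)\geq t/3$. With public discoveries the same game has no revisions.
\end{prop}

\section{Equilibrium}

Beyond perfect information there are two obstacles. The first is exactness. Let two players simultaneously name a known idea, and let player 1 win if and only if they name the same one. The only self-confirming outcome has both mix uniformly, so every new idea forces a revision. This is harmless, because the old strategies remain approximately optimal when there are many ideas. We therefore consider \emph{subgame perfect $\varepsilon$-equilibria}, in which no player can gain more than $\varepsilon$ in any subgame.

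The second obstacle is private information, and approximation does not remove it. For the next proposition only, we allow an initial chance move about which players receive private signals. An \emph{interim $\varepsilon$-equilibrium} is a profile in which no player can gain more than $\varepsilon$ conditional on any of her signals.

\begin{prop}\label{types}
For every $t$ there are a two-player game with $|X_0|=2$, a chance move with $2t$ states, private signals, and two unobserved moves per player, and a single source, with the following property. Along every sequence of interim $\frac1{50}$-equilibria, the expected number of dates up to $t$ at which the outcome moves by at least $2/5$ in total variation is at least $t/2$.
\end{prop}

When past moves are observed, approximate equilibrium can always be made stable.

\begin{theo}\label{simul}
Consider any $n$-player game of depth $d$ as in Section~3, and let $\varepsilon>0$. There is a rule that selects at each date $k$ a subgame perfect $\varepsilon$-equilibrium of $\Gamma(X_k)$, using only $k$, $|X_0|$, and $\Gamma(X_k)$, such that in every discovery process with $r$ sources its outcomes satisfy
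\[
\E N(t)\leq C(\log t)^{2d(n+2)}\qquad\text{for all }t\geq\max\{2,|X_0|\}.
\]
The constant $C$ depends only on $n$, $d$, $r$, and $\varepsilon$.
\end{theo}

The rule uses no information about the sources or about undiscovered actions. We do not claim that this exponent is sharp.

\appendix
\section{Proofs}

\subsection*{Proof of Proposition~\ref{value}}

An optimal strategy of player $i$ in $\Gamma(X)$ uses only ideas in $X^i$, so it restricts to a strategy in $T(X^i)$. Every strategy of her opponent in $T(X^i)$ extends to $T(X)$, and the two strategies keep play within $T(X^i)$. Hence a best reply to any belief in $T(X^i)$ yields at least her value of $\Gamma(X)$. So a self-confirming outcome gives player 1 at least $v(X)$ and player 2 at least $1-v(X)$. \qed

\subsection*{Proof of Proposition~\ref{key}}

A \emph{$p$-restriction} independently leaves each variable free with probability $p$ and otherwise fixes it at $0$ or $1$ with equal probabilities. The \emph{query depth} of a function is the least depth of a decision tree that computes it by querying variables. A function of query depth $\Delta$ depends on fewer than $2^\Delta$ variables. We use H{\aa}stad's lemma in the following form.

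\begin{switching}
Fix a finite ordered list of conjunctions, each of at most $w$ literals, and let $p<1/9$. Let $\iota(x)$ be the index of the first conjunction true at $x$, or $0$ if there is none. For every integer $s\geq1$, the probability that $\iota$ has query depth at least $s$ after a $p$-restriction is at most $(9pw)^s$.
\end{switching}

This is Lemma~1 of Thapen (2022). That lemma bounds the height of the canonical decision tree, which examines the conjunctions in order and stops at the first true one, and which therefore computes $\iota$.

Put $L=\lceil\log_2(St)\rceil$, $w_1=b$, and $w_\ell=bL$ for $2\leq\ell\leq D$. Let
\[
p_\ell=\frac1{9\cdot2^{q+1}w_\ell},\qquad p=p_1\cdots p_D .
\]

\emph{Step 1: Few free variables matter.} Let $F$ lie in the last layer of a $(D,b,S)$-scheme, and let $R$ be the number of variables on which $F$ depends after a $p$-restriction. We claim that
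\begin{equation}\label{moment}
\E\min\{t,R\}^q\leq3 .
\end{equation}

Generate the restriction by applying a $p_1$-restriction, then a $p_2$-restriction to the variables still free, and so on. Suppose that before stage $\ell$ all functions in layers below $\ell$ have query depth at most $L$. Take a function $g$ in layer $\ell$. Each of its conditions is then a disjunction of conjunctions of at most $w_\ell$ literals. List these conjunctions in the order of the conditions they come from. The first true conjunction belongs to the first true condition, so it determines $g$. By the Switching Lemma, conditional on the earlier stages, $g$ has query depth at least $s$ after stage $\ell$ with probability at most $2^{-(q+1)s}$.

Further restrictions do not increase query depth. Call it a failure if, for some $\ell<D$, a function in layer $\ell$ has query depth above $L$ after stage $\ell$. A union bound over the first failure shows that failure has probability at most $S\,2^{-(q+1)L}\leq t^{-q}$. It thus contributes at most $1$ to (\ref{moment}). The complementary event contributes at most $\sum_{s\geq0}2^{qs}2^{-(q+1)s}=2$.

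\emph{Step 2: Cells.} Attach to the successive draws from each source the arrival times of a Poisson process of rate one. These processes are independent of each other and of everything else. Let $\rho=(1+p)/(1-p)$ and $a_j=\rho^j/t$, and let $H$ be the least integer with $a_H>2t$. Since $\log\rho\geq2p$,
\begin{equation}\label{cells}
H\leq1+\frac{\log(2t^2)}{2p}\leq C_1\,b^D\bigl(\log (St)\bigr)^{D-1}\log t,
\end{equation}
where $C_1$ depends only on $D$ and $q$. A \emph{cell} is a product $Q=\prod_{c=1}^r[a_{j_c},a_{j_c+1})$ with $0\leq j_c<H$.

Fix a cell $Q$. Let $V_Q$ consist, for each $c$, of the draws from source $c$ that arrive before $a_{j_c}+a_{j_c+1}$. Let $F_Q(x)=f(X_0\cup\{\omega_v:x_v=1\})$ for $x\in\{0,1\}^{V_Q}$. Restrict $F_Q$ as follows. A draw from source $c$ is fixed at $1$ if it arrives before $a_{j_c}$, is free if it arrives in $[a_{j_c},a_{j_c+1})$, and is fixed at $0$ otherwise. Let $R_Q$ be the number of variables on which the restricted function depends, and put $W_Q=\min\{t,R_Q\}$.

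The draws from source $c$ in $V_Q$ can be generated by taking a Poisson number of independent ideas with law $\nu_c$ and giving them independent uniform arrival times in $[0,a_{j_c}+a_{j_c+1})$. The three parts of this interval have relative lengths $(1-p)/2$, $p$, and $(1-p)/2$. So, conditional on the ideas, our restriction is exactly a $p$-restriction.

Since $p<1/9$ and $a_{j_c}\leq2t$, the number $|V_Q|$ is Poisson with mean at most $5rt$. It exceeds $10rt$ with probability at most $(e/4)^{5rt}\leq e^{-t}$. By (\ref{moment}),
\begin{equation}\label{cellmoment}
\E W_Q^q\leq3+t^qe^{-t}\leq3+q^q .
\end{equation}

\emph{Step 3: Counting revisions.} Let $G$ be the event that, in every source, the first draw arrives after $1/t$ and the $t$-th arrives by $2t$. For each source, either requirement fails with probability at most $1/t$, the second by Chebyshev's inequality. So the complement of $G$ contributes at most $2r$ to $\E N(t)$.

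On $G$, define the position at date $k\leq t$ as follows. Its $c$-th coordinate is the arrival time of the last draw used from source $c$, or $1/t$ if none has been used. Let $Q(k)$ be the cell containing it. All coordinates are nondecreasing in $k$, so at most $rH$ cells are visited.

Suppose that date $k$ is a revision, and let $v$ be the draw used at that date. The indicator of the draws used up to date $k$ agrees with the restriction for $Q(k)$, and $v$ is free in this restriction. Changing $x_v$ to $0$ changes $F_{Q(k)}$ from $f(X_k)$ to $f(X_{k-1})$. So the restricted function depends on $v$. Different dates use different draws. Hence at most $W_Q$ revisions have $Q(k)=Q$, however the $c_k$ are chosen. By H\"older's inequality, on $G$,
\[
N(t)\leq\sum_{Q\text{ visited}}W_Q\leq(rH)^{1-1/q}\Bigl(\sum_{\text{all }Q}W_Q^q\Bigr)^{1/q}.
\]
There are $H^r$ cells. Jensen's inequality and (\ref{cellmoment}) give
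\[
\E N(t)\leq2r+r\,(3+q^q)^{1/q}H^{1+(r-1)/q}.
\]
The result follows from (\ref{cells}). \qed

\subsection*{Proof of Theorem~\ref{upper}}

Fix a list $(\omega_v)_{v\in V}$ of at most $10rt$ ideas. Let $Y$ be the union of these ideas and $X_0$, so that $|Y|\leq11rt$. For $h\in T(Y)$ and $x\in\{0,1\}^V$, let $z_h(x)$ be the terminal history obtained by backward induction from $h$ when subsequent moves are confined to $X_0\cup\{\omega_v:x_v=1\}$. This is defined even if $h$ itself uses other ideas, because every $A_i(h')$ meets $X_0$. For terminal $h$, the function $z_h$ is constant.

Let $h$ be nonterminal. Let $i$ be the active player, or any player if none is active. For every action $a\in Y\cap A_i(h)$, every $v$ with $\omega_v=a$, and every terminal history $z\in T(Y)$ extending $ha$, form the condition
\[
x_v=1\quad\text{and}\quad z_{ha}(x)=z .
\]
For $a\in X_0$, use the second equation alone. If $ha$ is terminal, omit the second equation. Order the conditions by player $i$'s ranking of $z$, best first. The first true condition has $z=z_h(x)$.

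Place $z_h$ in the layer equal to the number of stages remaining after $h$. This is a $(d,2,S)$-scheme with $S=d(11rt)^d$. Proposition~\ref{key} gives
\[
\E N(t)\leq C(\log t)^{d+d(r-1)/q}.
\]
Take $q=1$ if $r=1$, and $q\geq d(r-1)/\eta$ otherwise.

For the almost sure statement, let $t_j=2^{2^j}$ and use the bound with $\eta/2$. By Markov's inequality,
\[
\Pr\bigl(N(t_{j+1})>(\log t_j)^{d+\eta}\bigr)=O(2^{-j\eta/2}).
\]
The Borel--Cantelli lemma and the monotonicity of $N$ complete the proof. \qed

\subsection*{Proof of Theorem~\ref{lower}}

By Proposition~\ref{value}, it suffices to count changes of the value. For $d=1$, let $X_0=\{0\}$, let the source be uniform on $[0,1]$, and let player 1 choose an idea $\omega$ and receive $\omega$. The value changes at every record, and the number of records is almost surely asymptotic to $\log t$ (R\'enyi, 1962). From now on let $d\geq2$.

\emph{Step 1: A tree with a sharp threshold.} Take a complete $w$-ary tree of height $d-1$ with independent standard exponential variables at its leaves, which have height $0$. Give a node of odd height the maximum of its children, and a node of positive even height the minimum. Let
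\[
\psi(y)=-\log(1-e^{-y/w}),
\]
a decreasing bijection of $(0,\infty)$, and write $\psi^k$ for its $k$-th iterate.

If $Y$ is standard exponential, then $\Pr(\psi(Y)\leq s)=(1-e^{-s})^w$. So $\psi(Y)$ has the law of the maximum of $w$ independent copies of $Y$. The function $\psi^{k-1}$ is increasing for odd $k$ and decreasing for even $k$. Thus, if the children of a node of height $k$ have values $\psi^{k-1}(Y_1),\dots,\psi^{k-1}(Y_w)$, the node has value $\psi^{k-1}(\max_iY_i)$. By induction, the root has value $\psi^{d-1}(Y)$ for a standard exponential $Y$.

Let $\ell=\log w$ and $B=[w^{-1/2},w^{1/2}]$, with $w$ large. For $y\in B$,
\[
\log(w/y)\leq\psi(y)\leq\log(2w/y),\qquad y|\psi'(y)|=\frac{y/w}{e^{y/w}-1}\leq1 .
\]
Hence $\psi(B)\subseteq[\ell/2,2\ell]\subseteq B$, and on $B$ the derivative of $\log\psi$ with respect to $\log y$ is at most $2/\ell$ in absolute value. Therefore
\begin{equation}\label{sharp}
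\bigl|\log\psi^{d-1}(Y)-\log\psi^{d-1}(1)\bigr|\leq(2/\ell)^{d-1}|\log Y|\leq1\qquad\text{if }|\log Y|\leq\ell/2 .
\end{equation}
Note also that $\Pr(|\log Y|\geq s)\leq2e^{-s}$ for $s\geq0$.

\emph{Step 2: The game.} Put $K=10d(32d)^{d-1}$. For $j\geq j_0$, where $j_0$ is a large constant, let
\[
L_j=(Kj)^{1/d},\qquad\tau_j=e^{L_j},\qquad w_j=\lceil\tau_j^{1/(8d)}\rceil,\qquad\lambda_j=\psi_j^{d-1}(1)/\tau_j .
\]
Here $\psi_j$ and $\ell_j$ are those of Step 1 with $w=w_j$, and \emph{tree $j$} is the corresponding tree. Every negative power of $\tau_j$ is summable in $j$.

The ideas are the positive integers and one \emph{key} for each leaf of each tree. Let $X_0=\{1\}$. Each key of tree $j$ has probability $\lambda_j$. Since $\lambda_j\leq2\ell_j/\tau_j$, we can take $j_0$ so large that the keys of tree $j$ have total probability $w_j^{d-1}\lambda_j\leq\tau_j^{-3/4}$, and all keys together have probability at most $1/2$. Give the integer $k$ probability $1/(2k(k+1))$, and add the remaining probability to the integer $1$.

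Play descends one of the trees. Player 2 moves at odd heights and player 1 at even heights. The first move, which belongs to the player of height $d-1$, selects both a tree $j$ and a child $i$ of its root. These pairs $(j,i)$ are named by the positive integers in lexicographic order, so the name of $(j,i)$ is at most $jw_j$. At later internal nodes, the children are named $1,\dots,w_j$. At a leaf, player 1 plays either its key, a \emph{hit}, or the integer $1$, a \emph{miss}. There are $d$ moves in total. Player 1's payoff in tree $j$ is
\[
\begin{array}{c|cc}
&\text{hit}&\text{miss}\\\hline
d\text{ odd (player 1 moves first)}&1-1/j&0\\
d\text{ even (player 2 moves first)}&1&1-1/j
\end{array}
\]

Let the draws arrive at the times of a Poisson process of rate one. The first arrival times of distinct keys are independent and exponential, with rate $\lambda_j$ in tree $j$. Suppose that all integers needed in tree $j$ are known. By Step 1, player 1 can then force a hit in tree $j$ exactly from time
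\[
\theta_j=\psi_j^{d-1}(Y_j)/\lambda_j
\]
onwards, where the $Y_j$ are independent standard exponentials.

\emph{Step 3: The integers arrive in time.} Almost surely, the following hold for all large $j$:
\begin{itemize}
\item[(a)] $|\log Y_j|\leq\ell_j/2$;
\item[(b)] all integers up to $jw_j$ have arrived by time $\tau_j^{1/2}$;
\item[(c)] no key of tree $j$ has arrived by time $\tau_j^{1/2}$.
\end{itemize}
Indeed, the failure probabilities are at most $2w_j^{-1/2}$, $jw_j\exp(-\tau_j^{1/2}/(4j^2w_j^2))$, and $\tau_j^{-1/4}$, and all three are summable.

By (b) and (c), in every large tree all integers are known before any key is. Each of the finitely many other trees is eventually known completely. So at every sufficiently large time $s$, and for every $j$, player 1 can force a hit in tree $j$ with the known ideas if and only if $\theta_j\leq s$.

\emph{Step 4: Many thresholds come in order.} Let $Z_j=(\log\theta_j)^d/K$. Under (a), inequality (\ref{sharp}) and $\ell_j\geq L_j/(8d)$ give $|\log\theta_j-L_j|\leq1$ and
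\begin{equation}\label{order}
|Z_j-j|\leq\frac dK(2L_j)^{d-1}\Bigl(\frac{16d}{L_j}\Bigr)^{d-1}|\log Y_j|=\frac{|\log Y_j|}{10}.
\end{equation}
Extend $(Y_j)$ to an i.i.d.\ sequence indexed by $\mathbb{Z}$. Call $j$ \emph{regular} if $|\log Y_{j+k}|<5\max\{1,|k|\}$ for all $k\in\mathbb{Z}$. This has probability at least
\[
1-2e^{-5}-4\sum_{k\geq1}e^{-5k}>0.9 .
\]
By the ergodic theorem, the regular indices almost surely have density above $0.9$.

Let $j$ be large and regular. By (\ref{order}), $|Z_j-j|<1/2$, and $|Z_i-i|<|i-j|/2$ for every $i\neq j$ that satisfies (a). Only finitely many $i$ violate (a), and $\theta_j\to\infty$. Hence $\theta_i<\theta_j$ for all $i<j$, and $\theta_i>\theta_j$ for all $i>j$.

Just before $\theta_j$, all integers needed in the trees $i\leq j$ are known, and player 1 can force a hit in exactly the trees $i<j$. At $\theta_j$ she can do so in exactly the trees $i\leq j$. If $d$ is odd, the value rises to $1-1/j$ at this time. If $d$ is even, it rises from $1-1/j$. Distinct large regular indices give distinct dates.

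There are $(1+o(1))(\log t)^d/K$ indices with $L_j+1\leq\log(t/2)$, and the large ones have $\theta_j\leq t/2$. Almost surely, for large $t$, at most $t$ draws arrive by time $t/2$. So the value changes at least $(\log t)^d/(2K)$ times up to date $t$.

\emph{Step 5: Removing ties.} There are countably many terminal histories. So there is an injective payoff function $u_1'$ into $[0,1]$ that preserves all strict inequalities of $u_1$. Then $u_1$ is a nondecreasing function of $u_1'$. Such a function commutes with maxima and minima, so the value for $u_1'$ changes whenever the value for $u_1$ does.

\emph{Step 6: The win--lose game.} Use the same source, with $X_0=\{1,2\}$. Player 1 first chooses an even $j\geq j_0$, where the integer $k$ names the $k$-th such index. Player 2 then chooses between tree $j$ and tree $j+1$, and the chosen tree is played from its root. In tree $j$, the roles are as before and player 1 wins if and only if she hits. In tree $j+1$, the roles are exchanged and player 2 wins if and only if he hits. The depth is $d+2$.

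Steps 3 and 4 still apply. Just before and at the time $\theta_j$ of a large regular index, the trees in which a hit can be forced form an initial segment. Player 1 wins if and only if its last index is even. This index moves from $j-1$ to $j$, so the winner changes. \qed

\subsection*{Proof of Proposition~\ref{private}}

Let $X_0=\{0,1,\dots,t-1\}$. The source is uniform on further ideas $1^*,\dots,(t-1)^*$ and is consulted in every period. Player 1 either stays out, by playing $0$, and receives $1/2$, or makes an offer $k\in\{1,\dots,t-1\}$. Player 2 declines or accepts, by playing $0$ or $1$. If he declines, player 1 receives $1/4$. If he accepts, she either plays $0$ and receives $0$, or plays $k^*$ and receives $1$.

With public discoveries, player 2 accepts offer $k$ if and only if $k^*$ is unknown. So player 1 always stays out.

With private discoveries, consider the rounds of extensive-form rationalizability. If player 2 is unaware of $k^*$, accepting offer $k$ is his only rational choice in his tree. If he is aware of $k^*$, then some rational strategies of player 1 make offer $k$, and all of them continue with $k^*$. So from the second round on he declines such offers. From the third round on, whenever player 1 knows an idea $k^*$ that he does not, she makes such an offer and then plays $k^*$.

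Thus every new idea is played at once, on a path that has never occurred before. The expected number of distinct ideas in $t$ draws is at least $(1-e^{-1})(t-1)\geq t/3$. \qed

\subsection*{Proof of Proposition~\ref{types}}

We use a chain of signals as in Rubinstein (1989). Let $X_0=\{0,1\}$. The source is uniform on $1^*,\dots,t^*$ and is consulted in every period. Chance draws a state $k$ uniformly from $\{1,\dots,2t\}$. Of the numbers $k-1$ and $k$, player 1 is told the odd one and player 2 the even one. Call the player who is told $j$ \emph{type $j$}. Without observing the other, each player announces a bit and names a known idea.

Type $0$ receives $1$ if her bit is $0$, and $0$ otherwise. Type $j\geq1$ receives $0$ in state $j+1$. In state $j$ she receives $1$ if she names $j^*$ and the bits differ, $1/2$ if she does not name $j^*$ and the bits agree, and $0$ otherwise. For $j>t$ there is no idea $j^*$.

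Let $\beta_j$ be the parity of the number of known ideas $i^*$ with $i\leq j$. We claim that in an interim $\frac1{50}$-equilibrium, type $j$ announces $\beta_j$ with probability at least $0.9$. This is clear for type $0$. Suppose it holds for type $j-1$, and consider payoffs in state $j$. If $j^*$ is known, type $j$ can obtain at least $0.9$, while the wrong bit yields at most $0.5$. Otherwise she can obtain at least $0.45$, while the wrong bit yields at most $0.05$. She assigns probability at least $1/2$ to state $j$, so the wrong bit costs her at least $0.2$. She therefore announces it with probability at most $0.1$.

Consider the event that the state $k$ exceeds $t$ and type $k$ announces $1$. It has probability at least $0.45$ if $\beta_t=1$ and at most $0.05$ if $\beta_t=0$. Every new idea flips $\beta_t$, and the expected number of distinct ideas in $t$ draws is at least $(1-e^{-1})t$. \qed

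\subsection*{Proof of Theorem~\ref{simul}}

Let $\gamma=\varepsilon/d$ and $t_0=\max\{2,|X_0|\}$. We first fix a horizon $t\geq t_0$. Put $M=t^2$, and let $m$ be the least integer above $(2n/\gamma^2)\log(2nM)$. A \emph{sparse profile} gives each player a list of $m$ actions, with repetitions allowed, over which she mixes uniformly.

\emph{Step 1: Sparse equilibria.} Every one-stage game with at most $M$ actions per player and payoffs in $[0,1]$ has a sparse $\gamma$-equilibrium. This is the sampling argument of Lipton, Markakis, and Mehta (2003), which we recall.

Draw each player's list independently from her strategy in a Nash equilibrium. Each player's payoff, and her payoff from each pure deviation, has the same expectation as in that equilibrium. It changes by at most $1/m$ when one of the $nm$ draws changes. By McDiarmid's inequality, it deviates from its expectation by more than $\gamma/2$ in a given direction with probability at most $\exp(-\gamma^2m/(2n))$. There are at most $2nM$ such events to exclude, so with positive probability none occurs.

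\emph{Step 2: The selection.} Let $|X|\leq M$. For every history $h$, whether or not it lies in $T(X)$, define an outcome $o_h(X)$ recursively. For terminal $h$, it is the point mass at $h$. Otherwise, consider the one-stage game with action sets $X\cap A_i(h)$ in which the profile $a$ yields the expected payoffs of $o_{ha}(X)$. Select its lexicographically first sparse $\gamma$-equilibrium, and let $o_h(X)$ be the corresponding average of the $o_{ha}(X)$.

No one-stage deviation gains more than $\gamma$. By induction on the number of remaining stages, the selected profile is a subgame perfect $\varepsilon$-equilibrium of $\Gamma(X)$. Let $f_t(X)$ be its outcome. This covers $X_0,\dots,X_t$, since $|X_t|\leq2t\leq M$. For $|X|>M$, let $f_t(X)$ be a fixed outcome.

\emph{Step 3: Its complexity.} We may assume $t\geq11r$, since otherwise the number of revisions up to $t$ is bounded by a constant. Fix a list $(\omega_v)_{v\in V}$ of at most $10rt$ ideas, and let $Y$ be their union with $X_0$. Then $|Y|\leq M$. Regard each $o_h$ with $h\in T(Y)$ as a function of $x\in\{0,1\}^V$. It takes finitely many values. We use two layers for each stage. As before, ideas in $X_0$ need no coordinate, and constant functions need no equation.

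For the first layer, take a nonterminal $h\in T(Y)$ and a sparse profile $\sigma$ of actions in $Y$ feasible at $h$. Let $g_{h,\sigma}(x)=0$ if some known feasible action gains more than $\gamma$ against $\sigma$, given the continuation outcomes $o_{ha}(x)$. Otherwise let $g_{h,\sigma}(x)=1$. The gain from a given deviation depends on at most $2m^n$ of the functions $o_{ha}$. List one condition for each player, each feasible deviation $\omega_v$ or feasible deviation in $X_0$, and each assignment of values to these functions under which the gain exceeds $\gamma$. The condition says that $x_v=1$ and that the functions take these values. Thus $g_{h,\sigma}$ is a priority rule of width $2m^n+1$.

For the second layer, go through the sparse profiles $\sigma$ in lexicographic order. For each, list one condition for each choice of indices $v$ representing its entries outside $X_0$ and each assignment of values to the at most $m^n$ functions $o_{ha}$ with $a$ in its support. The condition says that these coordinates equal $1$, that $g_{h,\sigma}=1$, and that the functions take these values. The first true condition identifies the selected profile and its continuation outcomes, so it determines $o_h$. Thus $o_h$ is a priority rule of width $nm+1+m^n$.

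Hence $f_t$ has complexity $(2d,b,S)$ on $10rt$ ideas, with
\[
b=2m^n+nm+1=O((\log t)^n),\qquad S=2dM^{n(d+m)},\qquad\log(St)=O((\log t)^2).
\]
The base of the power in Proposition~\ref{key} is therefore $O((\log t)^{2d(n+2)-1})$. Taking $q=2d(n+2)r$, we find that $f_t(X_0),\dots,f_t(X_t)$ has $O((\log t)^{2d(n+2)})$ revisions in expectation. This holds for arbitrary $c_k$, so it does not matter which rule generated the actual play.

\emph{Step 4: All horizons.} Let $t_j=t_0^{2^j}$. Use the selection for horizon $t_0$ up to date $t_0$, and the selection for horizon $t_j$ at the dates in $(t_{j-1},t_j]$. Given $t\geq t_0$, let $j$ be least with $t_j\geq t$, so that $t_j\leq t^2$. Each change of horizon adds at most one revision. Since $\log t_i$ doubles with $i$,
\[
\E N(t)\leq j+\sum_{i=0}^jO\bigl((\log t_i)^{2d(n+2)}\bigr)=O\bigl((\log t)^{2d(n+2)}\bigr).
\]
All implied constants depend only on $n$, $d$, $r$, and $\varepsilon$. \qed

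\begin{thebibliography}{99}
\small
\bibitem{A} Amano, K. (2009). Bounds on the size of small depth circuits for approximating majority. \emph{Proceedings of ICALP}.
\bibitem{AB} Arieli, I. and Y. Babichenko (2015). Random extensive form games and its application to bargaining. arXiv:1509.02337.
\bibitem{Ba} Battigalli, P. (1997). On rationalizability in extensive games. \emph{Journal of Economic Theory} 74, 40--61.
\bibitem{Bo} Boppana, R. (1997). The average sensitivity of bounded-depth circuits. \emph{Information Processing Letters} 63, 257--261.
\bibitem{BS} Boppana, R. and J. Spencer (1997). Smoothness laws for random ordered graphs. In \emph{Logic and Random Structures}, DIMACS Series 33.
\bibitem{D} Daskalakis, C., N. Golowich, N. Haghtalab, and A. Shetty (2024). Smooth Nash equilibria: Algorithms and complexity. \emph{Proceedings of ITCS}.
\bibitem{FL} Fudenberg, D. and D. K. Levine (1993). Self-confirming equilibrium. \emph{Econometrica} 61, 523--545.
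\bibitem{H} H{\aa}stad, J. (1986). Almost optimal lower bounds for small depth circuits. \emph{Proceedings of STOC}.
\bibitem{HMS} Heifetz, A., M. Meier, and B. C. Schipper (2013). Dynamic unawareness and rationalizable behavior. \emph{Games and Economic Behavior} 81, 50--68.
\bibitem{LMN} Linial, N., Y. Mansour, and N. Nisan (1993). Constant depth circuits, Fourier transform, and learnability. \emph{Journal of the ACM} 40, 607--620.
\bibitem{LMM} Lipton, R., E. Markakis, and A. Mehta (2003). Playing large games using simple strategies. \emph{Proceedings of EC}.
\bibitem{OW} O'Donnell, R. and K. Wimmer (2007). Approximation by DNF: Examples and counterexamples. \emph{Proceedings of ICALP}.
\bibitem{Re} Reny, P. (1992). Backward induction, normal form perfection and explicable equilibria. \emph{Econometrica} 60, 627--649.
\bibitem{Ren} R\'enyi, A. (1962). Th\'eorie des \'el\'ements saillants d'une suite d'observations. \emph{Annales de la Facult\'e des Sciences de l'Universit\'e de Clermont} 8.
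\bibitem{Ru} Rubinstein, A. (1989). The electronic mail game: Strategic behavior under ``almost common knowledge''. \emph{American Economic Review} 79, 385--391.
\bibitem{S17} Schipper, B. C. (2017). Self-confirming games: Unawareness, discovery, and equilibrium. \emph{Proceedings of TARK}. arXiv:1707.08761.
\bibitem{S21} Schipper, B. C. (2021). Discovery and equilibrium in games with unawareness. \emph{Journal of Economic Theory} 198, 105365.
\bibitem{Sc} Schwarz, T., J. Li, R. Sim, and C. K. Ling (2026). Equilibrium computation in extensive-form games with stochastic action sets. arXiv:2606.13093.
\bibitem{Sh} Shelah, S. (1996). Very weak zero one law for random graphs with order and random binary functions. \emph{Random Structures and Algorithms} 9.
\bibitem{Ta} Tada, Y. (2022). Unawareness of actions and myopic discovery process in simultaneous-move games with unawareness. Discussion Paper 370, Institute of Economic Research, Chuo University.
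\bibitem{Th} Thapen, N. (2022). Notes on switching lemmas. arXiv:2202.05651.
\bibitem{V} Valiant, L. (1984). Short monotone formulae for the majority function. \emph{Journal of Algorithms} 5, 363--366.
\end{thebibliography}

\end{document}
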